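# FAST RATES FROM FIXED PREDICTORS: A MIDPOINT PROOF FOR REACHABLE ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A partial update refits a few blocks of a deployed model from fresh and replayed labels. The paper *Reachable Adaptation under Delayed Feedback* bounds the risk of this update by concentrating a score vector and a Gram matrix, then applying empirical curvature. We show that a scalar tail bound for one fixed predictor suffices. If the fit lands far from its target, midpoint convexity forces the empirical objective to be inaccurate on a set of substantial volume. Markov's inequality shows that this is unlikely. The proof uses no net, no vector or matrix concentration, and no optimality equation for the fit. It recovers the grouped-ridge fast rate in full, with explicit constants and without a condition-number factor. We also derive the paper's end-to-end bound and its bounded-loss theorem.

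## 1 INTRODUCTION

The loss of a fixed predictor is easy to analyze because it is a sum of independent numbers. A fitted predictor depends on those same numbers. Finite-sample proofs for least squares usually handle this by controlling the gradient and the curvature of the empirical objective in all directions at once.

Anonymous (2027), cited below as [RA], takes this route for updates with delayed labels, replay, and a block budget. Its analysis culminates in the grouped-ridge fast rate, [RA, Theorem 4], and the resulting end-to-end bound, [RA, Corollary 3]. The paper does not label a main theorem. We take the fast rate to be that theorem, and also cover the general bounded-loss result, [RA, Theorem 1].

Our proof rests on one observation: *a convex objective cannot be misleadingly low at just one point.* Suppose a distant point $u$ has low empirical loss. For each $z$ near the target, the midpoint of $u$ and $z$ has high population loss. Its empirical loss is low unless that of $z$ is high. So one of these two points is badly estimated, and varying $z$ produces a large set of badly estimated points. The expected volume of that set depends only on probabilities for fixed predictors.

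We make three contributions. **(i)** We turn this observation into a complete proof of the fast rate, given in Appendices A.2–A.4. **(ii)** We remove the upper bound on the hybrid second-moment matrix and weaken the sample-size requirement. **(iii)** We derive the end-to-end bound, and prove the bounded-loss theorem with both stochastic terms at least halved. The new argument is in (i), while (iii) uses standard methods. No result of [RA] is assumed.

## 2 RELATED WORK

Three lines of work are relevant. They differ in how they pass from fixed predictors to fitted ones.

**1. Random-design least squares.** Separate control of the score and the Gram matrix is standard (Hsu et al., 2014). Kuchibhotla et al. (2019, Theorem 2.1) give a very short deterministic reduction to these two quantities. We follow their use of the population norm, which is what removes the condition number. Mourtada & Rosasco (2022) avoid matrix concentration through exchangeability. Their bound is in expectation and assumes a well-specified model with bounded i.i.d. covariates.

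**2. Convexity and localization.** For convex functions, pointwise convergence implies locally uniform convergence (Pollard, 1991). Hjort & Pollard (1993, Lemma 2) locate a minimizer by moving along a ray to a sphere, and we borrow that step. Their bound still involves a supremum over a ball. Finite-sample treatments control a linear part and a curvature part separately (Mendelson, 2014; Carmon et al., 2023). The closest geometric idea we know is due to Bubeck & Eldan (2016). For bandit optimization, they construct a distribution under which two convex functions visibly differ whenever one dips below the other's minimum. Our Lemma 1 is an elementary statement of this kind. It can use uniform measure because a loss exponential in the dimension is affordable here.

**3. Averaging in place of nets.** Zhivotovskiy (2021, Proposition 2), building on Catoni's PAC-Bayesian method, bounds Gram deviations by averaging over balls. Liu et al. (2025) give another net-free proof of norm concentration. Shrinking a body toward an optimum and comparing volumes appears in Blum & Kalai (1999). We apply a volume comparison to the errors of the objective itself, so there is no random norm to estimate.

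## 3 CURRENT RISK AND THE CONDITIONAL SETTING

**Notation.** We fix an update time $t$ and drop it from most symbols. All probabilities are conditional on the pre-update history. We use the Orlicz norm $\|W\|_{\psi_2}=\inf\{c>0:\mathbb E e^{W^2/c^2}\le2\}$, and "sub-Gaussian with scale $\sigma$" means $\|W\|_{\psi_2}\le\sigma$. Risks are finite, suprema are assumed measurable, and $0<\delta<1$.

### 3.1 TARGET AND REACHABLE CLASSES

The current risk is $R_t(h)=\mathbb E_{P_t}\ell(h;Z)$, for models $h\in\mathcal H$ with $M$ blocks. Let $\bar h$ be the deployed model and $\mathfrak S$ a finite family of block sets. The class $\mathcal G(S)$ consists of the models that agree with $\bar h$ outside $S$. Its localization bias is

$$B(S)=\inf_{\mathcal G(S)}R_t-\inf_{\mathcal H}R_t .$$

### 3.2 FRESH LABELS AND REPLAY

The history fixes $\bar h$, a replay law $Q^H$, a mass $\rho\in[0,1]$, and weights $w_s\ge0$ that sum to one over the fresh observations $Z_s$, $s\in J$. With $R_s$ the risk at time $s$, put

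$$\widehat R^H(h)=(1-\rho)\mathbb E_{Q^H}\ell(h;Z)+\rho\sum_s w_s\ell(h;Z_s),$$

$$R^H(h)=(1-\rho)\mathbb E_{Q^H}\ell(h;Z)+\rho\sum_s w_sR_s(h).$$

The mismatch and the effective sample sizes are

$$D^H(S)=\sup_{\mathcal G(S)}|R^H-R_t|,\qquad n_{\rm eff}=\Big(\sum_s w_s^2\Big)^{-1},\qquad n_\infty=\big(\max_s w_s\big)^{-1}.$$

Write $\Delta_S(h)=R^H(h)-\inf_{\mathcal G(S)}R^H$. Replacing $R^H$ by $R_t$ moves each of these two terms by at most $D^H(S)$. Hence every $h\in\mathcal G(S)$ satisfies

$$R_t(h)-\inf_{\mathcal H}R_t\le\Delta_S(h)+2D^H(S)+B(S).\tag{1}$$

### 3.3 INFORMATION CONDITIONS

As in [RA], the fresh observations are conditionally independent, and $\mathbb E\,\ell(h;Z_s)=R_s(h)$ on every feasible class. Thus $\mathbb E\widehat R^H(h)=R^H(h)$. The observations need not share a law.

## 4 FROM FIXED PREDICTORS TO THE SELECTED UPDATE

For $\lambda\ge0$, let $\widehat h_S$ be any minimizer of $\widehat R^H+\lambda\Omega$ over $\mathcal G(S)$. Both theorems hold simultaneously over $\mathfrak S$. They therefore apply to any selected set $\widehat S\in\mathfrak S$, even one chosen from the fitting labels.

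### 4.1 BOUNDED LOSSES

For independent uniform signs $e_s$, let

$$\widehat{\mathfrak R}(S)=\mathbb E_e\sup_{h\in\mathcal G(S)}\sum_s w_se_s\ell(h;Z_s).$$

An absolute value inside the supremum only increases this quantity, so the next result covers that convention too.

**Theorem 1 (Selection with bounded loss).** *Suppose $0\le\ell\le1$ and $\lambda=0$. With probability at least $1-\delta$, every $S\in\mathfrak S$ satisfies*

$$R_t(\widehat h_S)-\inf_{\mathcal H}R_t\le2\rho\widehat{\mathfrak R}(S)+3\rho\sqrt{\frac{\log(|\mathfrak S|/\delta)}{2n_{\rm eff}}}+2D^H(S)+B(S).$$

This implies [RA, Theorem 1], which has leading coefficients $4$ and $6$ and the logarithm $\log(4|\mathfrak S|/\delta)$.

### 4.2 RESTRICTED ESTIMATION

Now take grouped linear squared loss, with $Z=(X,Y)$. The class $\mathcal G(S)$ consists of

$$h_\theta(x)=\bar h_{-S}(x_{-S})+x_S^\top\theta,\qquad\theta\in\mathbb R^{d_S},$$

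and $\Omega(h_\theta)=\|\theta\|_2^2$. The fresh and hybrid second-moment matrices are

$$\Sigma_{s,S}=\mathbb E X_{s,S}X_{s,S}^\top,\qquad\Sigma^H_S=(1-\rho)\mathbb E_{Q^H}X_SX_S^\top+\rho\sum_s w_s\Sigma_{s,S}.$$

Let $h_{\lambda,S}$ minimize $R^H+\lambda\Omega$ over $\mathcal G(S)$, and let $A(S)=\Delta_S(h_{\lambda,S})$ be the ridge bias. Define

$$D_\delta(S)=d_S+\log\frac{4|\mathfrak S|}{\delta},\qquad\gamma_S=\max\left\{\sqrt{\frac{D_\delta(S)}{n_{\rm eff}}},\ \frac{D_\delta(S)}{n_\infty}\right\}.$$

**Theorem 2 (Main theorem: grouped-ridge fast rate).** *Let $\underline\lambda_H,\overline\lambda_F,K_X>0$ and $\sigma\ge0$. Suppose that, for all $S\in\mathfrak S$, $s\in J$ and $u\in\mathbb R^{d_S}$,*

$$\Sigma_S^H\succeq\underline\lambda_HI,\qquad\Sigma_{s,S}\preceq\overline\lambda_FI,$$

$$\|u^\top X_{s,S}\|_{\psi_2}\le K_X(u^\top\Sigma_{s,S}u)^{1/2},\qquad\|Y_s-h_{\lambda,S}(X_s)\|_{\psi_2}\le\sigma .$$

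*Put $L^2=K_X^2\overline\lambda_F/(\underline\lambda_H+\lambda)$, and assume*

$$27\rho L^2\gamma_S\le1\qquad\text{for all }S\in\mathfrak S.\tag{2}$$

*Then, with probability at least $1-\delta$, every $S\in\mathfrak S$ satisfies*

$$\Delta_S(\widehat h_S)\le\mathcal E(S)+2A(S),\qquad\mathcal E(S)=16200\,L^2\rho^2\sigma^2\gamma_S^2,\tag{3}$$

*and consequently*

$$R_t(\widehat h_S)-\inf_{\mathcal H}R_t\le\mathcal E(S)+2A(S)+2D^H(S)+B(S).\tag{4}$$

**Recovering the original statement.** Write $\kappa_{F/H}=\overline\lambda_F/\underline\lambda_H$. In [RA, Theorem 4] one also assumes $\Sigma_S^H\preceq\overline\lambda_HI$, and the sample-size conditions are

$$n_{\rm eff}\ge CK_X^4\kappa_{F/H}^2\max_SD_\delta(S),\qquad n_\infty\ge CK_X^2\kappa_{F/H}\max_SD_\delta(S).$$

Since $\rho\le1$ and $L^2\le K_X^2\kappa_{F/H}$, these imply (2) for $C\ge729$. Moreover,

$$\mathcal E(S)\le16200\,\frac{\overline\lambda_F}{\underline\lambda_H}K_X^2\rho^2\sigma^2\left\{\frac{D_\delta(S)}{n_{\rm eff}}+\frac{D_\delta(S)^2}{n_\infty^2}\right\}.$$

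This is the estimation term of [RA, Equation 18] without its extra factor $\overline\lambda_H/\underline\lambda_H\ge1$.

For equal weights and $|J|\gtrsim D_\delta(S)$, the braces are $O(D_\delta(S)/|J|)$, as remarked in [RA]. The original sample-size condition ensures $|J|\gtrsim D_\delta(S)$ when $K_X^2\kappa_{F/H}\gtrsim1$. Otherwise that remark needs it as an added assumption, in both papers.

### 4.3 ROUTING AND THE END-TO-END BOUND

The routing assumptions of [RA] are as follows. The blocks have equal dimension and the budget is $K$ blocks. The matrices $\Gamma_{mj}=\mathbb E_{P_t}X_mX_j^\top$ satisfy

$$0\prec\lambda_-I\preceq\Gamma_{mm}\preceq\lambda_+I,\qquad\|\Gamma_{mm}^{-1/2}\Gamma_{mj}\Gamma_{jj}^{-1/2}\|_{\rm op}\le\mu\ \ (m\ne j),\qquad(K-1)\mu<1.$$

Let $g_m=\mathbb E_{P_t}[X_m(Y-\bar h(X))]$, and let $g_{m,U},g_{m,V}$ be its population analogues on the reference and recent windows. These vectors and the empirical scores $\widehat a_m\ge0$ satisfy

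$$\|g_m\|_2\le G,\quad\|g_{m,U}\|_2\le\eta_{\rm ref},\quad\|g_{m,V}-g_m\|_2\le\eta_{\rm age},\quad\big|\widehat a_m-\|g_{m,V}-g_{m,U}\|_2\big|\le\epsilon.$$

The router picks $k\in\{1,\dots,K\}$ by thresholding and selects the set $\widehat S\in\mathfrak S$ of the $k$ highest scores. Define

$$\xi=\eta_{\rm ref}+\eta_{\rm age}+\epsilon,\qquad\zeta=2G\xi+\xi^2,\qquad c_\pm=\lambda_\pm[1\pm(k-1)\mu],$$

$$Q(S)=R_t(\bar h)-\inf_{\mathcal G(S)}R_t,\qquad Q_k^\star=\max_{|S|\le k}Q(S).$$

**Corollary 1 (End-to-end risk).** *Assume the routing conditions, and that updating all blocks reaches $\inf_{\mathcal H}R_t$. On the event of Theorem 2,*

$$\begin{aligned}R_t(\widehat h_{\widehat S})-\inf_{\mathcal H}R_t\le{}&\mathcal E(\widehat S)+2A(\widehat S)+2D^H(\widehat S)\\&+[Q([M])-Q_K^\star]+[Q_K^\star-Q_k^\star]+\Big(1-\frac{c_-}{c_+}\Big)Q_k^\star+\frac{2k\zeta}{c_+}.\end{aligned}$$

The ratio $c_-/c_+$ is the factor $\alpha_{\mu,k}$ of [RA], so this implies [RA, Corollary 3].

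## 5 COMPARISON: THE SIMPLIFICATION AND ITS BOUNDARIES

Table 1 compares three routes to the fast rate. The middle column is the shortest we could assemble from earlier work. It combines Kuchibhotla et al. (2019) with the method of Zhivotovskiy (2021), and would still need adapting to weights, replay, and ridge.

Table 1: **Ingredients of each proof.**

| Step | [RA] | Earlier tools combined | This proof |
|---|---|---|---|
| Objects concentrated | Score vector and Gram matrix | Score vector and Gram matrix | One scalar loss difference |
| Handling all directions | Two nets | Entropy duality, for each object | One midpoint and Markov's inequality |
| Returning to the fit | Empirical curvature and strong monotonicity | Normal equations and perturbation | No further step |

The saving does not come from quoting stronger tools. The only concentration inequality used for Theorem 2 is Lemma 2, which we prove from the exponential series.

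The method has three limits. First, it requires convexity, so Theorem 1 needs its own argument. Second, the constant in (3) is large, and we have not optimized it. Third, $D^H(S)$ can be infinite on an unbounded linear class, as [RA] notes. In that case (4) is vacuous, although (3) still applies.

## 6 DISCUSSION AND CONCLUSION

The fast rate needs only a convex empirical objective, a quadratic population objective, and agreement between them at each fixed nearby point. The two sample-size conditions of [RA], obtained there from Gram concentration, are the two regimes of one scalar tail bound. The dimension enters once, as a ratio of volumes.

# Appendix

## A PROOF MAP AND FULL PROOFS

**Proof map.** The proof of the main theorem occupies A.2–A.4 and does not use A.1.

$$\begin{aligned}\text{symmetrization + bounded differences}&\Rightarrow\text{Theorem 1},\\\text{midpoint lemma + scalar tail}&\Rightarrow\text{Theorem 2},\\\text{Theorem 2 + block coherence}&\Rightarrow\text{Corollary 1}.\end{aligned}$$

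### A.1 Proof of Theorem 1

This is the usual Rademacher argument (Bartlett & Mendelson, 2002), arranged so that concentration is used once. We use the inequality of McDiarmid (1989): if changing the $s$th of finitely many independent inputs moves $\Phi$ by at most $c_s$, then $\Pr(\Phi>\mathbb E\Phi+x)\le\exp(-2x^2/\sum_sc_s^2)$ for $x>0$.

The case $\rho=0$ follows from (1), so let $\rho>0$. Fix $S$, take all extrema over $\mathcal G(S)$, and set

$$\Phi=\sup(R^H-\widehat R^H)+\big(\inf\widehat R^H-\inf R^H\big)-2\rho\widehat{\mathfrak R}(S).$$

Since $\widehat h_S$ minimizes $\widehat R^H$, we have $\Delta_S(\widehat h_S)\le\Phi+2\rho\widehat{\mathfrak R}(S)$.

The middle term of $\Phi$ has nonpositive mean. For independent copies $Z_s'$, Jensen's inequality and the symmetry of each pair $(Z_s,Z_s')$ give

$$\mathbb E\sup(R^H-\widehat R^H)\le\rho\,\mathbb E\sup_h\sum_s w_se_s[\ell(h;Z_s')-\ell(h;Z_s)]\le2\rho\,\mathbb E\widehat{\mathfrak R}(S).$$

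Hence $\mathbb E\Phi\le0$.

Changing $Z_s$ moves each of the three terms of $\Phi$ by at most $\rho w_s$. This is immediate for the first two. For the third, fix the other signs and put $b(h)=\sum_{j\ne s}w_je_j\ell(h;Z_j)$. Twice the average of the supremum over $e_s$ is

$$\sup_h[b(h)+w_s\ell(h;Z_s)]+\sup_h[b(h)-w_s\ell(h;Z_s)],$$

which lies in $[2\sup b,\ 2\sup b+w_s]$ for every value of $Z_s$. Apply McDiarmid's inequality with $c_s=3\rho w_s$, take a union bound over $\mathfrak S$, and use (1). ∎

### A.2 The Midpoint Lemma

**Lemma 1 (Pointwise accuracy locates the minimizer).** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$, $d\ge1$, and let $r>0$. Let $F:\mathbb R^d\to\mathbb R$ be a jointly measurable random convex function with $F(0)=0$. Suppose that*

$$\Pr\big(\,\big|F(v)-\|v\|^2\big|>2r^2\big)\le p\qquad\text{for each fixed }v\text{ with }\|v\|\le3r.$$

*Then, with probability at least $1-2\cdot6^dp$, every $u$ with $F(u)\le0$ satisfies $\|u\|<5r$.*

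*Proof.* Normalize volume so that the ball of radius $r$ has volume one. Consider the set of badly estimated points,

$$E=\big\{v:\|v\|\le3r,\ \big|F(v)-\|v\|^2\big|>2r^2\big\}.$$

By Fubini's theorem, $\mathbb E\operatorname{vol}(E)\le3^dp$.

Suppose $F(u)\le0$ for some $u$ with $\|u\|\ge5r$. By convexity and $F(0)=0$, we may shrink $u$ so that $\|u\|=5r$. For any $z$ with $\|z\|\le r$, the midpoint $y=(u+z)/2$ satisfies $2r\le\|y\|\le3r$. At least one of $y,z$ lies in $E$, since otherwise

$$2r^2\le\|y\|^2-2r^2\le F(y)\le\tfrac12F(z)\le\tfrac12(\|z\|^2+2r^2)\le\tfrac32r^2.$$

Thus $E$ and $2E-u$ cover the ball of radius $r$, and so $\operatorname{vol}(E)\ge1/(1+2^d)$. By Markov's inequality, this has probability at most $(1+2^d)3^dp\le2\cdot6^dp$. ∎

### A.3 One Scalar Tail

The next lemma is a form of Bernstein's classical inequality.

**Lemma 2 (Weighted scalar tail).** *Let $T_s$ be independent with $\mathbb Ee^{|T_s|}\le2$. For $D>0$ and $\gamma=\max\{\sqrt{D/n_{\rm eff}},D/n_\infty\}$,*

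$$\Pr\Big(\Big|\sum_s w_s(T_s-\mathbb ET_s)\Big|>3\gamma\Big)\le2e^{-2D}.$$

*Proof.* For $|a|\le1$, the exponential series gives $e^{aT}\le1+aT+a^2(e^{|T|}-1)$. Therefore

$$\mathbb Ee^{aT_s}\le1+a\mathbb ET_s+a^2\le e^{a\mathbb ET_s+a^2}.$$

The numbers $a_s=Dw_s/\gamma$ satisfy $0\le a_s\le1$ and $\sum_sa_s^2\le D$. By independence, $\mathbb E\exp\{\pm\sum_sa_s(T_s-\mathbb ET_s)\}\le e^D$. Apply Markov's inequality at level $e^{3D}$ for each sign. ∎

### A.4 Proof of Theorem 2

Fix $S$ and abbreviate $d=d_S$, $D=D_\delta(S)$, $\gamma=\gamma_S$. If $d=0$, the class is a single model and (3) is trivial. Otherwise write $h_{\lambda,S}=h_{\theta_\lambda}$ and $\varepsilon_s=Y_s-h_{\lambda,S}(X_s)$. Center the empirical objective at $\theta_\lambda$:

$$F(v)=(\widehat R^H+\lambda\Omega)(h_{\theta_\lambda+v})-(\widehat R^H+\lambda\Omega)(h_{\theta_\lambda}).$$

This function is convex, $F(0)=0$, and the fit $\widehat h_S=h_{\theta_\lambda+\widehat v}$ has $F(\widehat v)\le0$. The population objective is a quadratic minimized at $\theta_\lambda$, so

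$$\mathbb EF(v)=v^\top(\Sigma_S^H+\lambda I)v=:\|v\|^2.$$

In this norm, the hypotheses give $\|v^\top X_{s,S}\|_{\psi_2}\le K_X\overline\lambda_F^{1/2}\|v\|_2\le L\|v\|$.

**A fixed predictor.** Let $r>r_0:=18\rho L\sigma\gamma$, and fix $v$ with $\|v\|\le3r$. Moving from $\theta_\lambda$ to $\theta_\lambda+v$ changes the loss on $Z_s$ by $(v^\top X_{s,S})(v^\top X_{s,S}-2\varepsilon_s)$. The normalized factors

$$x_s=\frac{v^\top X_{s,S}}{3Lr},\qquad y_s=\frac{v^\top X_{s,S}-2\varepsilon_s}{3Lr+2\sigma}$$

have $\psi_2$-norm at most one. Since $e^{|xy|}\le(e^{x^2}+e^{y^2})/2$, the products $T_s=x_sy_s$ satisfy $\mathbb Ee^{|T_s|}\le2$. The replay and ridge terms are deterministic, so

$$F(v)-\|v\|^2=3\rho Lr(3Lr+2\sigma)\sum_s w_s(T_s-\mathbb ET_s).$$

By Lemma 2 and (2), with probability at least $1-2e^{-2D}$,

$$\big|F(v)-\|v\|^2\big|\le27\rho L^2\gamma\,r^2+r_0r\le2r^2.$$

**The fitted predictor.** Lemma 1 and $6<e^2$ give

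$$\Pr(\|\widehat v\|\ge5r)\le4\cdot6^de^{-2D}\le4\Big(\frac{\delta}{4|\mathfrak S|}\Big)^2\le\frac{\delta}{|\mathfrak S|}.$$

Let $r\downarrow r_0$ and take a union bound. With probability at least $1-\delta$, the bound $\|\widehat v\|\le5r_0$ holds for every $S\in\mathfrak S$.

**The risk.** Let $\theta_0$ minimize $R^H(h_\theta)$. On this event,

$$\Delta_S(\widehat h_S)=\big\|(\Sigma_S^H)^{1/2}(\widehat v+\theta_\lambda-\theta_0)\big\|_2^2\le2\|\widehat v\|^2+2A(S)\le50r_0^2+2A(S).$$

Since $50r_0^2=\mathcal E(S)$, this proves (3). Inequality (1) then gives (4). ∎

### A.5 Proof of Corollary 1

This deterministic step follows the argument of [RA], which we include for completeness. Let $\Gamma_S=(\Gamma_{mj})_{m,j\in S}$ and $g_S=(g_m)_{m\in S}$. For $|S|\le k$ and a block vector $v$, put $b_m=\|\Gamma_{mm}^{1/2}v_m\|_2$. Then

$$\Big|v^\top\Gamma_Sv-\sum_mb_m^2\Big|\le\mu\sum_{m\ne j}b_mb_j\le(k-1)\mu\sum_mb_m^2.$$

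Hence $c_-I\preceq\Gamma_S\preceq c_+I$. Completing the square gives $Q(S)=g_S^\top\Gamma_S^{-1}g_S$, and therefore

$$c_-Q(S)\le\|g_S\|_2^2\le c_+Q(S).$$

The triangle inequality gives $\big|\widehat a_m-\|g_m\|_2\big|\le\xi$, so $\big|\widehat a_m^2-\|g_m\|_2^2\big|\le\zeta$. Let $S^\star$ attain $Q_k^\star$. Since $\widehat S$ maximizes $\sum_{m\in S}\widehat a_m^2$ over $|S|\le k$,

$$c_+Q(\widehat S)\ge\|g_{\widehat S}\|_2^2\ge\|g_{S^\star}\|_2^2-2k\zeta\ge c_-Q_k^\star-2k\zeta.$$

Insert this into $B(\widehat S)=Q([M])-Q(\widehat S)$, add and subtract $Q_K^\star$ and $Q_k^\star$, and apply (4). ∎
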